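# Limits of Moment Aggregation for Screening Qualitative Features by Subsampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subsampling methods for feature screening average a few statistics over subsamples and combine the averages into a score. We ask how well such a score can represent the $R$-squared of a qualitative feature with $L$ levels, when the statistics are fixed in advance and the data and subsamples are unlimited. Suppose that $k$ statistics are used, each depending on at most $n$ records, and that $kn\le cL/\log^4L$. We construct two features with identical limiting averages whose $R$-squared values differ by a constant multiple of $\min\{1,L/(k^3n^2\log^5L)\}$. Conversely, when the conditional means are bounded, an explicit design has bias $O\{L/(kn^2)\}$. For fixed $k$, the critical subsample size is therefore $\sqrt L$ up to logarithmic factors. Below it, a feature explaining 99% of the variance can be tied with one explaining 1%. We also prove that exact recovery requires the orders of the statistics to sum to at least $2(L-1)$, a value attained by aggregated moment screening. Saving any fixed fraction of this total forces a worst-case bias at least an inverse polynomial in $L$.

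**KEYWORDS**

Aggregated moments; Bias lower bound; Feature screening; Qualitative feature; Subsampling

## 1. Introduction

Large datasets often contain many candidate predictors and too many records to hold in memory. Marginal screening (Fan and Lv 2008) addresses the first difficulty, and subsampling (Kleiner et al. 2014) addresses the second. When the two are combined, each subsample is reduced to a few numbers per feature, and only their running averages are kept.

Zhu, Pan, Wu, and Wang (2022) proposed two such procedures for the marginal $R$-squared, allowing a qualitative feature to have a diverging number $L$ of levels. Debiased average screening (DAS) averages one jackknifed statistic over subsamples of size $n$. Its bias bound is $O(n^{-2}\sum_l\pi_l^{-1})$, where $\pi_l$ are the level probabilities. This bound is at least of order $L^2/n^2$, so it is informative only when $n\gg L$. Aggregated moment screening (AMS) has no limiting bias, but it stores about $2L$ moments. Both belong to the framework of Li et al. (2020), in which a score is a function of several unbiasedly estimable components. It is natural to ask whether some other member of this framework needs neither large subsamples nor many moments.

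Several lines of work bear on this question. The bias of a single statistic is governed by polynomial approximation (Paninski 2003; Jiao et al. 2015; Wu and Yang 2016). Bouland et al. (2017) proved lower bounds for separating two classes of inputs by the sign of a single polynomial. Lopes (2016) proved lower bounds for estimating sparsity from several deterministic linear measurements. Closest in formulation, Casalaina-Martin et al. (2017) studied the trade-off between the number of reported quantities and the number of observations needed to represent a functional exactly; see also Frongillo and Kash (2021). Their general lower-bound techniques treat one report or one observation.

These results do not bound the approximation error of an unrestricted function of several nonlinear moments, and we know of no earlier result that does so for the $R$-squared. The usual moment-matching argument produces two *mixtures* of laws with equal expected moments, and a nonlinear function may still separate their components. What is needed is a pair of individual laws on which all the moments agree.

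This article makes three contributions. First, for bounded conditional means, we reduce the bias of a single average to $O(L/n^2)$, and that of $k\le L$ averages to $O\{L/(kn^2)\}$. Second, we prove a lower bound of order $\min\{1,L/(k^3n^2\log^5L)\}$ for every fixed design with $kn\le cL/\log^4L$. This is our main result. It determines the optimal bias up to logarithmic factors in this range whenever $k$ is at most a power of $\log L$. Third, we show that AMS has exactly the smallest total order among designs without limiting bias. All three results concern the bias that remains after sampling error has vanished.

Section 2 defines the class of procedures. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. Feature Screening by Aggregated Moments

### 2.1. Model and Notations

We observe $N$ independent copies of $(Z,Y)$ with law $P$. The feature $Z$ takes values in $\{1,\dots,L\}$, and the response has mean zero and variance one. Write $\pi_l=P(Z=l)>0$ and $m_l=E\{Y\mathbf 1(Z=l)\}$. The population $R$-squared is

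$$
R^2(P)=\sum_{l=1}^L m_l^2/\pi_l. \tag{2.1}
$$

Let $\mathcal P_L$ be the class of these laws for which $Y$ is uniform on $\{-1,1\}$. Our lower bounds hold already on $\mathcal P_L$.

### 2.2. Moment Designs

A *design* consists of kernels $\psi_1,\dots,\psi_k$, where $\psi_i$ is a real function of $n_i\ge1$ records. Its moments and its *total order* are

$$
F_i(P)=E_P\,\psi_i\{(Z_1,Y_1),\dots,(Z_{n_i},Y_{n_i})\},\qquad S=\sum_{i=1}^k n_i.
$$

Write $F=(F_1,\dots,F_k)$. Averaging the kernels over $B$ subsamples of size $n\ge\max_i n_i$ gives $\widehat F$. The score is $G(\widehat F)$ for a link function $G$. The kernels may be arbitrarily large and may treat different levels differently.

Simple averaging and DAS have $k=1$ and $S=n$, as do averages of higher-order jackknife or bootstrap corrections. With a standardized response, AMS uses $(\pi_l,m_l)_{l<L}$. It has $k=S=2(L-1)$, and its moments determine (2.1).

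Subsamples may be drawn with replacement or as consecutive blocks at random addresses. In both cases $\widehat F\to F(P)$ in probability as $N,B\to\infty$. We therefore call $G\{F(P)\}-R^2(P)$ the *bias*, and we define the *resolution* of a design by

$$
\rho(F)=\sup\{|R^2(P)-R^2(Q)|:P,Q\in\mathcal P_L,\ F(P)=F(Q)\}. \tag{2.2}
$$

Every link has worst-case absolute bias at least $\rho(F)/2$. The resolution also limits scores intended only for ranking, since no link can break a tie in $F$.

*Remark 1.* The lower bounds extend to a continuous response. Add independent $N(0,\sigma^2)$ noise to $Y$ and restandardize. Integrating out the noise turns integrable kernels into kernels of the same orders on $\mathcal P_L$, and $R^2$ is divided by $1+\sigma^2$. Also, the population measure of Zhu et al. (2022) omits the baseline term of (2.1). Giving that level mean zero and an arbitrarily small probability transfers our bounds on $\rho$ to their measure, with $L-1$ in place of $L$.

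## 3. Theoretical Property

### 3.1. Attainable Bias

We begin with designs that lie between DAS and AMS.

**Theorem 1.** Let $n\ge2$.

(a) For $k\ge1$, put $g=\max\{1,\lfloor k/2\rfloor\}$. There are a design with at most $k$ moments, each of order at most $n$, and a link $G$ such that

$$
0\le R^2(P)-G\{F(P)\}\le M^2\lceil L/g\rceil/n^2
$$

whenever $|E(Y\mid Z)|\le M$. For $k=1$, the link is the identity.

(b) There are $2\lceil L/(n-1)\rceil$ moments, each of order at most $n$, that determine $R^2(P)$.

Appendix A gives the constructions. Part (a) requires no lower bound on the level probabilities. For example, take $L=10^4$ and $M=1$. One moment with $n=1000$ has bias at most $0.01$, and so do 200 moments with $n=100$. By comparison, $n^{-2}\sum_l\pi_l^{-1}$ cannot fall to $0.01$ until $n$ is about $10^5$, and AMS stores 19,998 moments. These kernels can have very large variance, so the theorem is a statement about bias only.

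### 3.2. A Lower Bound for Every Design

**Theorem 2.** For every $\delta\in(0,1)$ there is $c=c(\delta)>0$ with the following property. Let $L\ge3$, and consider any design with $k$ moments and total order $S\le cL/\log^4L$. Put

$$
\varepsilon=\min\Big\{1,\ \frac{cL}{kS^2\log^5L}\Big\}.
$$

Then there are $P,Q\in\mathcal P_L$ such that

$$
F(P)=F(Q),\qquad R^2(P)-R^2(Q)\ge(1-\delta)\varepsilon.
$$

Under both laws, every level has probability at least $c\varepsilon/L$.

The proof is in Appendix C. We generate the levels at random and change their distribution one level at a time. At most $k$ selected levels absorb the effect of each change on $F$. Weighting by a high power of a Jacobian minor suppresses the configurations in which they cannot do so. The weighted distribution of $F$ then barely changes, while $R^2$ moves by almost $\varepsilon$.

Let $\rho^*(k,n,L)$ be the infimum of (2.2) over designs with at most $k$ moments of order at most $n$. Since $S\le kn$, the two theorems give the following.

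**Corollary 1.** There is an absolute constant $c>0$ such that, for $L\ge3$, $n\ge2$ and $kn\le cL/\log^4L$,

$$
c\min\Big\{1,\frac{L}{k^3n^2\log^5L}\Big\}\le\rho^*(k,n,L)\le\min\Big\{1,\frac{4L}{kn^2}\Big\}. \tag{3.1}
$$

For fixed $k$ and $L\to\infty$, we have $\rho^*\to0$ if $n/\sqrt L\to\infty$, and $\rho^*\to1$ if $n=o(\sqrt L/\log^{5/2}L)$.

Thus the subsample size in the DAS bias guarantee can be lowered from $L$ to $\sqrt L$. Apart from logarithmic factors, no further debiasing and no nonlinear combination of a bounded number of averages can lower it again.

### 3.3. The Exact Cost of Removing the Bias

A second threshold appears when high accuracy is required.

**Theorem 3.** There is an absolute constant $C$ such that every design with $L\ge2$ and total order $S<2(L-1)$ satisfies

$$
\rho(F)\ge(CL)^{-25(L-1)/\{2(L-1)-S\}}.
$$

In particular, the smallest total order of a design that determines $R^2$ on $\mathcal P_L$ is exactly $2(L-1)$. If $S\le2(1-\gamma)(L-1)$ with $\gamma\in(0,1)$, then $\rho(F)\ge(CL)^{-13/\gamma}$.

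Appendix D contains the proof, which uses laws with rare levels. We have not optimized the exponent.

Together with Theorem 1(b), this places the least number of moments of order at most $n$ that determine $R^2$ between $2(L-1)/n$ and $2\lceil L/(n-1)\rceil$. It also limits improvements of the $N^{-\nu}$ accuracy established for AMS by Zhu et al. (2022). If $L\le N^a$ with $a<\gamma\nu/13$, a design that saves a fraction $\gamma$ of the total order has worst-case bias on $\mathcal P_L$ of larger order than $N^{-\nu}$.

### 3.4. Screening Inconsistency

**Corollary 2.** Let $L\ge3$ and $kS^2\log^5L\le c(\delta)L$. For every $p\ge2$, there are a response and $p$ features with $L$ levels such that:

- the first feature has $R^2\ge1-\delta$;
- the others have $R^2\le\delta$;
- every level has probability at least $c(\delta)/L$;
- for every fixed continuous link, all $p$ scores converge in probability to the same number as $N,B\to\infty$.

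To see this, apply Theorem 2 with $\varepsilon=1$. Give the first feature the law $P$ and the others the law $Q$, conditionally independently given $Y$. Any fixed threshold other than the common limit then keeps all the features or discards all of them, with probability tending to one.

## 4. Discussion

We have identified two thresholds for screening a qualitative feature by aggregated moments. With a bounded number of moments, coarse ranking becomes possible near subsample size $\sqrt L$. Exact recovery becomes possible at total order $2(L-1)$.

Three questions remain. First, the two sides of (3.1) differ by a factor of order $k^2\log^5L$. We expect the upper bound to have the right dependence on $k$, but have not proved it. Second, the pair in Theorem 2 depends on the design. The theorem therefore does not rule out kernels that are chosen adaptively, or that are drawn at random once and need only succeed with high probability for each law. Third, it would be useful to know how many subsamples are needed to approach the bias in Theorem 1.

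## Appendix A. Proof of Theorem 1

A homogeneous polynomial of degree $s$ in $(\pi_l,m_l)_{l\le L}$ is a moment of order $s$, because each factor of a monomial can be estimated from a separate record.

(a) Let $T_n$ be the Chebyshev polynomial and put $\phi(v)=\{1-T_n(1-2v)\}/(2n^2v)$. This is a polynomial of degree $n-1$, with $\phi(0)=1$ and $0\le v\phi(v)\le n^{-2}$ on $[0,1]$. Write $\{1-\phi(v)\}/v=\sum_{t=0}^{n-2}c_tv^t$.

Split the levels into at most $g$ groups of size at most $\lceil L/g\rceil$. For each group $\Gamma$, use the moments

$$
\pi_\Gamma=\sum_{l\in\Gamma}\pi_l,\qquad A_\Gamma=\sum_{l\in\Gamma}\sum_{t=0}^{n-2}c_t\,m_l^2\,\pi_l^t\,\pi_\Gamma^{n-2-t}.
$$

Let $G=\sum_\Gamma A_\Gamma/\pi_\Gamma^{n-1}$. With $v_l=\pi_l/\pi_\Gamma$ for $l\in\Gamma$,

$$
R^2-G=\sum_\Gamma\pi_\Gamma\sum_{l\in\Gamma}(m_l/\pi_l)^2\,v_l\phi(v_l),
$$

which lies in the stated range. If there is only one group, then $\pi_\Gamma=1$ and $A_\Gamma$ alone suffices.

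(b) Split the levels into groups of size at most $n-1$. For each group use $\sum_{l\in\Gamma}m_l^2\prod_{l'\in\Gamma\setminus\{l\}}\pi_{l'}$ and $\prod_{l\in\Gamma}\pi_l$. The ratios of these pairs sum to $R^2$. ∎

## Appendix B. Preliminaries

We use two classical inequalities for a polynomial $p$ of degree at most $D$ (DeVore and Lorentz 1993).

- *Markov's inequality.* On an interval of length $\ell$, $\max|p'|\le2D^2\ell^{-1}\max|p|$. By applying linear functionals, this extends to polynomials with values in a normed space.
- *Chebyshev's growth bound.* For $0<t\le1$, $|p(1)|\le(4/t)^D\max_{[0,t]}|p|$.

Suppose the cell probabilities of a law in $\mathcal P_L$ are affine functions of a vector $x$. Then $F$ becomes a polynomial map $f(x)$ with $\deg f_i\le n_i$, which we extend to all real $x$.

Let $r\le k$ be the maximal rank of its Jacobian matrix, and fix $r$ rows that attain this rank at some point. For a set $I$ of $r$ coordinates, let $J_I$ be the corresponding minor. If $r=0$, put $J_\emptyset=1$. These minors have degree at most $S-r$ and are not all identically zero.

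**Lemma 1.** For $|I|=r$ and $l\notin I$, put $V_l=J_I$ and $V_i=\pm J_{(I\setminus\{i\})\cup\{l\}}$ for $i\in I$. With suitable signs,

$$
\sum_{i\in I\cup\{l\}}V_i\,\partial_if\equiv0.
$$

*Proof.* Append the gradient of any component of $f$ to the $r$ fixed rows, and keep the columns $I\cup\{l\}$. The determinant vanishes identically. Expand it along the appended row. ∎

The next lemma is a moment-matching construction of the kind used by Wu and Yang (2016). The quadratically spaced nodes follow Špalek (2008).

**Lemma 2.** Let $0<\delta\le1/20$, let $j\ge1$ be an integer, and put $X=49j^2/\delta^2$. There are finitely supported laws $\nu_0,\nu_1$ on $[0,X]$ with the same first $j$ moments, with mean at most $1+\delta$, and with $\nu_b(\{b\})\ge1-\delta$ for $b=0,1$.

*Proof.* Put $h=7/\delta$ and $z_i=h^2i^2$. Lagrange interpolation at $0,h,z_1,\dots,z_j$ gives weights $c_z$ with $p(1)=\sum_zc_zp(z)$ whenever $\deg p\le j+1$. We have $c_h>0$ and

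$$
c_0=(1-1/h)\prod_i(1-1/z_i)\ge1-2/h.
$$

Moreover,

$$
|c_{z_i}|\le\frac{2h}{z_i^2}\prod_{t\ne i}\frac{t^2}{|t^2-i^2|}
=\frac{2h}{z_i^2}\cdot\frac{2(j!)^2}{(j-i)!\,(j+i)!}\le\frac{4h}{z_i^2}.
$$

Let $c^+$ and $c^-$ be the positive and negative parts of this signed measure. Then $c^-$ has first moment at most $(4/h)\sum_ii^{-2}\le\delta$, and total mass $\kappa\le\delta/h^2\le2/h$. Take $\nu_0=c^+/(1+\kappa)$. Take $\nu_1$ to be $c^-$ plus a unit mass at 1, divided by $1+\kappa$. ∎

## Appendix C. Proof of Theorem 2

The argument combines Lindeberg replacement with integration by parts, as in total variation invariance principles for polynomials (Nourdin and Poly 2015; Bally and Caramellino 2019). Here $f$ is arbitrary, so neither small influences nor nondegeneracy can be assumed. We obtain substitutes by maximizing jointly over minors and measures, an idea related to the maximal-volume principle (Goreinov and Tyrtyshnikov 2001).

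It suffices to take $\delta\le1/20$ and obtain the gap $(1-13\delta)\varepsilon$. Constants $C$ may depend on $\delta$ but not on $c$. We choose $c\le1$ small at the end. The hypothesis implies $S\le L$ and $L\ge1/c$.

### C.1. A Family of Laws

Let $d=L-2$ and $u=(1-4\delta)\varepsilon/(2d)$. For $x\in[0,\infty)^d$ with $u\|x\|_1<1/2$, define $P_x\in\mathcal P_L$ by

$$
P_x(l,1)=ux_l,\qquad P_x(l,-1)=u\qquad(l\le d),
$$

$$
P_x(L-1,1)=\tfrac12-u\|x\|_1,\qquad P_x(L,-1)=\tfrac12-ud.
$$

Since $(a-b)^2/(a+b)=a+b-4ab/(a+b)$,

$$
R^2(P_x)=1-4u\sum_{l\le d}\frac{x_l}{1+x_l}. \tag{C.1}
$$

Let $f(x)=F(P_x)$, with minors $J_I$ as in Appendix B. Set

$$
j=\lceil\log L\rceil,\quad q=2j,\quad\lambda=26uS(\log L)/\delta,\quad\eta=9S\lambda,\quad\Delta=1/(q\eta).
$$

Take $\nu_0$, $\nu_1$ and $X$ from Lemma 2. By the definition of $\varepsilon$,

$$
kq^2\eta X\le CkS^2u\log^5L\le Cc. \tag{C.2}
$$

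In particular, $X\le\Delta$ for small $c$.

Let $w$ be the density of a sum of $q$ independent uniform variables on $[0,\Delta/q]$. It is supported on $[0,\Delta]$ and has $q-2\ge j$ continuous derivatives. Differentiating $a$ of the convolution factors gives

$$
\int|w^{(a)}|\le(2q/\Delta)^a=(2q^2\eta)^a,\qquad a\le j. \tag{C.3}
$$

### C.2. An Extremal Product Measure

A *state* consists of a set $U\subset\{1,\dots,d\}$, shifts $y\in[0,\infty)^U$, and labels $\sigma_l\in\{0,1\}$ for $l\notin U$. It defines a product law $\mu$ as follows. For $l\in U$, $x_l=y_l+\xi_l$, where $\xi_l$ has density $w$. For $l\notin U$, $x_l\sim\nu_{\sigma_l}$.

The *cost* of the state is $T=|U|+\lambda\|y\|_1$. Define

$$
\Theta=\max\,e^{-T}\|J_I\|_{L^q(\mu)}, \tag{C.4}
$$

where the maximum is over all states and all $I\subset U$ with $|I|=r$. It is attained, because the objective is continuous in $y$ and vanishes at infinity. Taking $U=\{1,\dots,d\}$ shows that $\Theta>0$.

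**Lemma 3.** For every state, every $I\subset U$ with $|I|=r$, and every multi-index $\alpha$ supported on $U$,

$$
\|\partial^\alpha J_I\|_{L^q(\mu)}\le\Theta e^T\eta^{|\alpha|}.
$$

Suppose that, for $l$ in a set $W\subset U$, the variables $\xi_l$ are replaced by independent variables with arbitrary laws on $[0,\Delta]$. Then the bound holds with the extra factor $e^{|W|/q}$.

*Proof.* Let $p$ be a polynomial of degree at most $S$ with values in a normed space, and suppose $\|p(s)\|\le Ae^{\lambda s}$ for $s\ge0$. Then $(1-\lambda s/S)^Sp(s)$ has degree at most $2S$ and norm at most $A$ on $[0,S/\lambda]$. Markov's inequality gives $\|p'(0)-\lambda p(0)\|\le8S\lambda A$, so $\|p'(0)\|\le\eta A$.

Apply this to $p(s)=\partial^\alpha J_I(\,\cdot+se_l)\in L^q(\mu)$ with $l\in U$. The shift produces a state of cost $T+\lambda s$. The first claim follows by induction on $|\alpha|$, simultaneously for all states.

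For the second claim, couple the new vector $x'$ with $x$ so that they differ only on $W$, by at most $\Delta$ in each coordinate. Taylor's formula gives

$$
|\partial^\alpha J_I(x')|\le\sum_{\operatorname{supp}\beta\subset W}\frac{\Delta^{|\beta|}}{\beta!}\,|\partial^{\alpha+\beta}J_I(x)|.
$$

Take $L^q$ norms and use $\eta\Delta=1/q$. ∎

We next bound the cost of a maximizing state. For any $I$ and any $|\alpha|\le S-r$, apply Lemma 3 with $U=W=I\cup\operatorname{supp}\alpha$, $y=0$, and all labels zero. Replace each $\xi_l$ by a variable with law $\nu_0$. Since $|U|\le S$, a vector $x'\sim\nu_0^{\otimes d}$ satisfies

$$
E|\partial^\alpha J_I(x')|\le\Theta e^{2S}\eta^{|\alpha|}.
$$

Now fix $x\in[0,\infty)^d$. Expand $J_I(x)$ about $x'$, use $|x_l-x_l'|\le x_l+X$, and take expectations. As $\eta X\le1$,

$$
|J_I(x)|\le\Theta e^{2S}\sum_{t\le S}\frac{(\eta\|x\|_1+d)^t}{t!}\le\Theta e^{2S}(1+d+\eta\|x\|_1)^S.
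$$

On the support of a state of cost $T$, we have $\eta\|x\|_1\le9ST+d$. Hence, on that support,

$$
|J_I(x)|\le\Theta e^{2S}(2L+9ST)^S. \tag{C.5}
$$

At a maximizer of (C.4), the $L^q$ norm of $J_I$ equals $\Theta e^T$. Thus $\tau=T/S$ satisfies $\tau\le2+\log(2L+9L^2\tau)$. Using $\log\tau\le\tau/2$ when $\tau\ge1$, we obtain

$$
T\le13S\log L. \tag{C.6}
$$

From now on, fix $U$, $y$ and $I$ from a maximizer. Write $J=J_I$, and let $\mu_\sigma$ be the law with these $U,y$ and labels $\sigma$. Divide all minors by a common constant so that $\Theta e^T=1$. Then $E_{\mu_\sigma}J^q=1$ for the maximizing labels. By (C.5) and (C.6),

$$
0\le J^q\le\exp(CS\log^2L)\quad\text{on the support of every }\mu_\sigma. \tag{C.7}
$$

### C.3. Replacing the Levels One at a Time

**Lemma 4.** If $c$ is small enough, then for every smooth $\chi:\mathbb R^k\to[0,1]$ and all labels $\sigma,\sigma'$,

$$
\big|E_{\mu_\sigma}\{\chi(f)J^q\}-E_{\mu_{\sigma'}}\{\chi(f)J^q\}\big|\le2L^{-2}.
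$$

*Proof.* Fix $l\notin U$ and all the other labels. Let $g(s)$ be the expectation of $\chi(f)J^q$ when $x_l$ is set to $s\in[0,X]$. With $\omega=\prod_{i\in I}w(x_i-y_i)$,

$$
g(s)=E'\int\chi(f)J^q\omega\,dx_I,
$$

where $E'$ averages over the coordinates outside $I\cup\{l\}$.

Let $V$ be the field of Lemma 1. Let $\Phi$ be continuously differentiable and compactly supported in $x_I$. Since $V$ annihilates $f$,

$$
\sum_{i\in I\cup\{l\}}\partial_i\{\chi(f)V_i\Phi\}=\chi(f)\sum_{i\in I\cup\{l\}}\partial_i(V_i\Phi).
$$

Integrating over $x_I$ removes the terms with $i\in I$ on the left. As $V_l=J$,

$$
\frac{d}{ds}\int\chi(f)J\Phi\,dx_I=\int\chi(f)\sum_{i\in I\cup\{l\}}\partial_i(V_i\Phi)\,dx_I. \tag{C.8}
$$

No derivative of $\chi$ appears on the right.

Apply (C.8) $j$ times, starting from $J^q\omega$. Each application replaces one factor $J$ by some $V_i$ and differentiates one of the $q+1$ factors. It uses up at most two undifferentiated factors $J$, so one is available at every step because $q=2j$. Therefore $g^{(j)}(s)$ is a sum of at most $\{(k+1)(q+1)\}^j$ terms of the form

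$$
E'\int\chi(f)\,\partial^\beta\omega\prod_{t=1}^q\partial^{\alpha_t}V_{i_t}\,dx_I,\qquad|\beta|+\sum_t|\alpha_t|=j. \tag{C.9}
$$

Here $\beta$ is supported on $I$, and each $\alpha_t$ is supported on $I\cup\{l\}$.

By (C.3), $|\partial^\beta\omega|$ is at most $(2q^2\eta)^{|\beta|}$ times a product probability density. That density differs from $\omega$ only through the laws of at most $j$ variables $\xi_i$, which remain supported on $[0,\Delta]$.

Apply Lemma 3 to the state with set $U\cup\{l\}$ and $y_l=0$, whose cost is $T+1$. Take $W=\operatorname{supp}\beta\cup\{l\}$, with $\xi_l$ replaced by the constant $s$. Up to sign, each $V_{i_t}$ is a minor indexed by a subset of $U\cup\{l\}$. Under the modified law, each polynomial factor in (C.9) therefore has $L^q$ norm at most

$$
e^{1+(j+1)/q}\eta^{|\alpha_t|}\le e^2\eta^{|\alpha_t|}.
$$

By Hölder's inequality, (C.9) is at most $e^{2q}(2q^2\eta)^j$ in absolute value. Hence $|g^{(j)}|\le(Ckq^3\eta)^j$ on $[0,X]$.

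The laws $\nu_0$ and $\nu_1$ give the same integral to the Taylor polynomial of $g$ of degree $j-1$. Using $j!\ge(j/e)^j$ and (C.2), we find for small $c$ that

$$
\Big|\int g\,d\nu_0-\int g\,d\nu_1\Big|\le2(Ckq^2\eta X)^j\le2e^{-3j}\le2L^{-3}.
$$

Changing at most $d$ labels in turn completes the proof. ∎

### C.4. Two Laws With Identical Moments

Let $\mu_b$ be the law with all labels equal to $b\in\{0,1\}$. Lemma 4 with $\chi\equiv1$ gives $E_{\mu_b}J^q\ge1-2L^{-2}$.

Let $\mathcal K_b$ be the compact set of points in the support of $\mu_b$ such that

$$
\#\{l\notin U:x_l\ne b\}\le2\delta d,\qquad\sum_{l\notin U}x_l\le(1+2\delta)d.
$$

The coordinates outside $U$ lie in $[0,X]$ and have variance at most $2X$. Hoeffding's and Bernstein's inequalities give

$$
\mu_b(\mathcal K_b^c)\le e^{-2\delta^2d}+e^{-\delta^2d/(5X)}\le2\exp\{-L/(C\log^2L)\}.
$$

Since $S\log^2L\le cL/\log^2L$, (C.7) implies $E_{\mu_b}\{J^q\mathbf 1(\mathcal K_b^c)\}\le1/10$ for small $c$.

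Suppose that the compact sets $f(\mathcal K_0)$ and $f(\mathcal K_1)$ were disjoint. Choose a smooth $\chi:\mathbb R^k\to[0,1]$ equal to one on the first and zero on the second. Then

$$
E_{\mu_0}\{\chi(f)J^q\}\ge9/10-2L^{-2},\qquad E_{\mu_1}\{\chi(f)J^q\}\le1/10,
$$

which contradicts Lemma 4. Hence $f(x)=f(x')$ for some $x\in\mathcal K_0$ and $x'\in\mathcal K_1$.

Both points define laws in $\mathcal P_L$. Indeed, $\Delta\le1/\lambda$, so by (C.6) every $z\in\mathcal K_0\cup\mathcal K_1$ satisfies

$$
u\|z\|_1\le u(1+2\delta)d+uT/\lambda\le(1/2-\delta)+\delta/2.
$$

Every level thus has probability at least $\min\{u,\delta/2\}\ge c\varepsilon/L$.

Finally, (C.6) gives $|U|\le\delta d$ for small $c$. By (C.1),

$$
R^2(P_x)\ge1-12\delta ud,\qquad R^2(P_{x'})\le1-2(1-3\delta)ud.
$$

The difference is at least $2ud(1-9\delta)\ge(1-13\delta)\varepsilon$. ∎

## Appendix D. Proof of Theorem 3

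We show that a small resolution forces the Jacobian minors to shrink quadratically whenever one level is scaled down. We then compare the total shrinkage with their degree. This is a quantitative relative of the classical degree counts for invariant hypersurfaces of polynomial foliations (Jouanolou 1979). All constants in this appendix are absolute.

Let $d=L-1$ and $\kappa=1/(32L^2)$. Suppose that $0<t\le\kappa$ and $\rho(F)\le t^5$.

For $A\subset\{1,\dots,d\}$, parametrize laws by $v=(a_1,b_1,\dots,a_d,b_d)\in[0,1]^{2d}$ as follows. The two cells of level $l$ have probabilities $(a_l,b_l)/(4d)$ if $l\notin A$, and $t(a_l,b_l)/(4d)$ if $l\in A$. Level $L$ takes the remaining mass so that $Y$ is uniform. Each of its cells has probability at least $1/4$.

Let $J_I^A$ be the minors in these coordinates, formed from the same $r$ rows for all $A$. Put $M_A=\max_I\sup_{[0,1]^{2d}}|J_I^A|>0$.

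**Lemma 5.** For $l\notin A$, $M_{A\cup\{l\}}\le CL^5t^2M_A$.

*Proof.* Work in the coordinates of $A$, normalize so that $M_A=1$, and write $(a,b)=(a_l,b_l)$. Let $s\in\{0,1,2\}$ be the number of these two coordinates that belong to $I$. By the chain rule, it suffices to show

$$
|J_I^A|\le CL^5t^{2-s}\quad\text{whenever }(a,b)\in[0,t]^2. \tag{D.1}
$$

This is immediate for $s=2$. Otherwise, by symmetry, assume $b\notin I$.

We may fix all the other coordinates in $[\kappa,1-\kappa]$. To justify this, take a polynomial of degree at most $2L$ on a unit cube, and move from a point of maximal absolute value a fraction $2\kappa$ of the way to the center. By Markov's inequality, the absolute value falls by at most one half.

Let $V$ be the field of Lemma 1 for $I$ and the coordinate $b$. Then $V_b=J_I^A$, and $V_a=0$ if $s=0$. The components of $V$ are bounded by 1 on the cube. By Markov's inequality, their first and second partial derivatives are bounded by $CL^2$ and $CL^4$.

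Put $\theta=4dR^2$ and $H(a,b)=(a-b)^2/(a+b)$. Then $\theta$ is a sum of the terms $H(a_i,b_i)$, with coefficients 1 or $t$, and a term for level $L$. The partial derivatives of the last term of orders one to three are bounded. Also,

$$
\partial_aH=1-\frac{4b^2}{(a+b)^2},\qquad\partial_bH=1-\frac{4a^2}{(a+b)^2}.
$$

Thus the first partial derivatives of $\theta$ are bounded. Its second partial derivatives are at most $C/t$ where all coordinates are at least $t/4$.

Start the flow $v(\tau)$ of $V$ at a point with $(a,b)\in[t/2,t]^2$, and run it for time $t^3$. It stays in $[t/4,1]^{2d}$ and preserves $F$. Hence $\varphi(\tau)=\theta\{v(\tau)\}$ satisfies

$$
|\varphi(t^3)-\varphi(0)|\le4dt^5,\qquad|\varphi''|\le CL^2(L^2+1/t)\le CL^2/t.
$$

Taylor's formula gives $|\varphi'(0)|\le CL^2t^2$. In other words,

$$
\Big|g(a,b)-\frac{4(b^2V_a+a^2V_b)}{(a+b)^2}\Big|\le CL^2t^2\quad\text{on }[t/2,t]^2, \tag{D.2}
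$$

where $g=V_a+V_b+\sum_iV_i\,\partial_i\{\theta-H(a,b)\}$. The function $g$ is smooth on $[0,1]^2$, and its derivatives of order at most two are bounded by $CL^5$.

If $s=1$, replace $g$, $V_a$ and $V_b$ in (D.2) by their values at the origin. The error is at most $CL^5t$. The functions $1$, $a^2/(a+b)^2$ and $b^2/(a+b)^2$ are scale invariant and linearly independent on $[1/2,1]^2$. Hence $|V_b(0,0)|\le CL^5t$, and (D.1) follows from the derivative bound.

If $s=0$, replace $g$ and $V_b$ by their affine Taylor polynomials $g_1$ and $J_1$ at the origin. The error is at most $CL^5t^2$. The linear map

$$
(g_1,J_1)\mapsto g_1-4a^2J_1/(a+b)^2
$$

is injective on pairs of affine functions, because $(a+b)^2$ divides $a^2J_1$ only if $J_1=0$. Rescale $(a,b)$ by $t$ and use the equivalence of norms on this six-dimensional space. This gives $|J_1|\le CL^5t^2$ on $[0,t]^2$, and (D.1) follows. ∎

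Applying Lemma 5 to all $d$ levels gives $M_{\{1,\dots,d\}}\le(CL^5t^2)^dM_\emptyset$.

On the other hand, $J_I^{\{1,\dots,d\}}(v)=t^rJ_I^\emptyset(tv)$, and these minors have degree at most $S-r$. Chebyshev's growth bound along rays from the origin gives

$$
M_{\{1,\dots,d\}}\ge t^r(t/4)^{S-r}M_\emptyset\ge(t/4)^SM_\emptyset.
$$

Since $S<2d$, the two estimates imply $t\ge(C_1L)^{-5d/(2d-S)}$ for an absolute constant $C_1\ge2$.

Now take $t=(2C_1L)^{-5d/(2d-S)}$. This is at most $\kappa$, because $5d/(2d-S)\ge5/2$, and it violates the last inequality. Therefore $\rho(F)>t^5$, which is the stated bound. The AMS design has total order $2d$ and resolution zero, so the threshold is exact. ∎
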